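# A Short Proof of the Inconsistency of Linear Model Estimators under an Infill Asymptotic Domain

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a curve is sampled more and more densely on a fixed interval, neighbouring observations become nearly redundant. Natoli et al. (2024) quantified this for simple linear regression with Ornstein-Uhlenbeck errors: the variances of the maximum likelihood estimators have explicit positive limits, so the estimators are inconsistent. We give a short, self-contained proof of all their limit theorems and exact variance formulas. The correlated sample is equivalent to an independent weighted sample from the same line, whose design has bounded total weight and balances exactly at 1/2. The covariance matrix is never inverted, and the only analytic input is $\tanh(u)/u\to1$. The same representation gives a sample size beyond which every variance is within a chosen percentage of its limit.

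## 1. INTRODUCTION

Functional and spatial data are usually recorded on a window that cannot be enlarged, so a larger sample is a denser one. The corresponding limit theory is called infill asymptotics (IA) (Cressie 1993) or fixed-domain asymptotics (Stein 1999). Natoli et al. (2024) studied it for a straight line observed with Ornstein-Uhlenbeck (OU) errors. Their main result, Theorems 1–4 of their paper, gives the nonzero limits of the variances and covariance of the estimated intercept and slope. They use the tridiagonal inverse of the covariance matrix to obtain rational expressions in the sample size and the correlation, and then expand each numerator and denominator in Maclaurin series.

Closely related results are older. Grenander (1950) treated a constant mean under continuous observation. Lee and Lund (2004) gave exact variances for a line with autoregressive errors, and Canjels and Watson (1997) found the limit law of the slope estimator when the autoregressive root is local to unity. Jones et al. (2008, Theorem 2) and Dette et al. (2016, Proposition 3.1) obtained infill limits for one-parameter models from the tridiagonal inverse, Taylor expansion and approximation of sums by integrals. The closest work is Baran (2017, Section 2 and Appendix A), who used the tridiagonal inverse to evaluate the information matrix of the line in closed form, factored its determinant and studied its infill behaviour.

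The goal of this paper is a simpler proof, and the limits themselves are not new. We start from the classical quasi-differences of Cochrane and Orcutt (1949), retaining the first observation as in Prais and Winsten (1954). Our contribution is the way they are used. Suitably scaled, they are observations of the *same* line at the midpoints of the sampling grid, moved to the right by $1/(2\kappa)$, where $\kappa$ is their total weight. Weight times displacement is $1/2$, which exactly balances the first observation. Every variance can then be read off as in an elementary regression course, with no matrix inverse, determinant, series expansion or Riemann sum.

Section 2 sets up the model and proves this representation. Sections 3–5 apply it to the three regression models, with Theorems 1–4 numbered as in Natoli et al. (2024). Subsection 5.4, which those theorems do not need, bounds the rate of convergence. Section 6 concludes.

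## 2. BACKGROUND

Fix $\lambda>0$. Take $n\ge2$ observations, put $m=n-1$, and let $t_i=i/m$ for $i=0,\dots,m$. The model is

$$Y_i=\beta_0+\beta_1t_i+\varepsilon_i,\qquad Cov(\varepsilon_i,\varepsilon_j)=e^{-\lambda|t_i-t_j|}=\rho^{|i-j|},\qquad \rho=e^{-\lambda/m},\tag{1}$$

where the errors are jointly normal with mean zero. The intercept only model sets $\beta_1=0$, and the slope only model sets $\beta_0=0$. As in Natoli et al. (2024), the free coefficients are estimated by maximum likelihood with the covariance given, that is, by generalized least squares. All limits are taken as $n\to\infty$.

Define

$$\kappa=m\,\frac{1-\rho}{1+\rho}=m\tanh\frac{\lambda}{2m}\;\longrightarrow\;\frac\lambda2 .\tag{2}$$

Let $Z_0=Y_0$ and, for $1\le i\le m$,

$$Z_i=\frac{Y_i-\rho Y_{i-1}}{1-\rho}=\frac{Y_{i-1}+Y_i}{2}+\frac{m}{2\kappa}\,(Y_i-Y_{i-1}).\tag{3}$$

**Lemma 1:** The $Z_i$ are independent, and $Z_i\sim N(\beta_0+\beta_1x_i,\;1/w_i)$, where

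$$x_0=0,\quad w_0=1,\qquad\text{and}\qquad x_i=\frac{t_{i-1}+t_i}{2}+\frac1{2\kappa},\quad w_i=\frac\kappa m\quad(1\le i\le m).$$

Moreover,

$$\sum_{i=0}^m w_i\left(x_i-\tfrac12\right)=0,\tag{4}$$

$$W:=\sum_{i=0}^m w_i=1+\kappa,\qquad S:=\sum_{i=0}^m w_i\left(x_i-\tfrac12\right)^2=\frac14+\frac1{4\kappa}+\frac{\kappa}{12}\left(1-\frac1{m^2}\right).\tag{5}$$

**Proof:** For $j<i$,

$$Cov(\varepsilon_i-\rho\varepsilon_{i-1},\,\varepsilon_j)=\rho^{i-j}-\rho\cdot\rho^{i-1-j}=0.$$

So each $Z_i$ is uncorrelated with its predecessors, and joint normality gives independence. For $i\ge1$, the first form of (3) gives $Var(Z_i)=(1-\rho^2)/(1-\rho)^2=m/\kappa$. The second form gives the mean, since $t_i-t_{i-1}=1/m$.

The $m$ midpoints are equally spaced with step $1/m$, so they have mean $1/2$ and the discrete uniform variance $v=(1-m^{-2})/12$. Measured from $1/2$, the design therefore consists of weight $1$ at $-1/2$, together with weight $\kappa$ having mean $1/(2\kappa)$ and variance $v$. Its first moment is $-\frac12+\kappa\cdot\frac1{2\kappa}=0$, and its second moment is $\frac14+\kappa\left(\frac1{4\kappa^2}+v\right)$. Q.E.D.

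Substituting (2) into (5) gives

$$W\to W_\infty=\frac{\lambda+2}{2},\qquad S\to S_\infty=\frac14+\frac1{2\lambda}+\frac\lambda{24}=\frac{\lambda^2+6\lambda+12}{24\lambda}.\tag{6}$$

The linear map from $Y$ to $Z$ is invertible and does not involve $\beta_0$ or $\beta_1$, so it leaves the maximum likelihood estimators unchanged. In each of the three models they minimize

$$Q=\sum_{i=0}^m w_i\,(Z_i-\beta_0-\beta_1x_i)^2.\tag{7}$$

These weighted least squares estimators are normal and unbiased. If one of them has variance tending to $V>0$, then for every $\delta>0$,

$$P(|\hat\beta_j-\beta_j|>\delta)\to2\Phi(-\delta/\sqrt V)>0,\tag{8}$$

where $\Phi$ is the standard normal distribution function. A positive limiting variance therefore proves inconsistency.

## 3. INTERCEPT ONLY MODEL

We begin with $\beta_1=0$. Natoli et al. (2024) quote this case from a 2001 work of White.

**Proposition 1:** $\displaystyle Var(\hat\beta_0)=\frac1W\;\to\;\frac{2}{\lambda+2}.$

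**Proof:** The minimizer of (7) is $\hat\beta_0=\sum w_iZ_i/W$, with variance $\sum w_i/W^2=1/W$. Apply (6). Q.E.D.

By (8), $\hat\beta_0$ is inconsistent.

## 4. SLOPE ONLY MODEL

Next let $\beta_0=0$.

**Theorem 1:** $\displaystyle Var(\hat\beta_1)=\frac1{S+W/4}\;\to\;\frac{12\lambda}{6+6\lambda+2\lambda^2}.$

**Proof:** The minimizer of (7) is $\hat\beta_1=\sum w_ix_iZ_i/\sum w_ix_i^2$, with variance $1/\sum w_ix_i^2$. By (4) and (6),

$$\sum w_ix_i^2=S+\frac W4\;\to\;\frac1{2\lambda}+\frac12+\frac\lambda6=\frac{6+6\lambda+2\lambda^2}{12\lambda}.\qquad\text{Q.E.D.}$$

By (8), $\hat\beta_1$ is inconsistent.

## 5. INTERCEPT and SLOPE MODEL

With both coefficients free, write the line as $\alpha+\beta_1(x-\frac12)$, where $\alpha=\beta_0+\beta_1/2$. By (4), the two normal equations of (7) separate, giving

$$\hat\alpha=\frac1W\sum w_iZ_i,\qquad \hat\beta_1=\frac1S\sum w_i\left(x_i-\tfrac12\right)Z_i,\qquad \hat\beta_0=\hat\alpha-\frac{\hat\beta_1}2 .\tag{9}$$

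Since the $Z_i$ are independent with variances $1/w_i$,

$$Var(\hat\alpha)=\frac1W,\qquad Var(\hat\beta_1)=\frac1S,\qquad Cov(\hat\alpha,\hat\beta_1)=\frac{\sum w_i(x_i-\frac12)}{WS}=0.\tag{10}$$

*5.1 Intercept*

**Theorem 2:** $\displaystyle Var(\hat\beta_0)=\frac1W+\frac1{4S}\;\to\;\frac{8(\lambda^2+3\lambda+3)}{(\lambda+2)(\lambda^2+6\lambda+12)}.$

**Proof:** The equality follows from (9) and (10). By (6) the limit is $\frac2{\lambda+2}+\frac{6\lambda}{\lambda^2+6\lambda+12}$, which is the stated fraction. Q.E.D.

*5.2 Slope*

**Theorem 3:** $\displaystyle Var(\hat\beta_1)=\frac1S\;\to\;\frac{24\lambda}{\lambda^2+6\lambda+12}.$

**Proof:** Combine (10) and (6). Q.E.D.

By (8), neither coefficient is estimated consistently.

*5.3 Covariance*

**Theorem 4:** $\displaystyle Cov(\hat\beta_0,\hat\beta_1)=-\frac1{2S}\;\to\;-\frac{12\lambda}{\lambda^2+6\lambda+12}.$

**Proof:** By (9) and (10), the covariance is $-Var(\hat\beta_1)/2$. Apply Theorem 3. Q.E.D.

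This completes the proof of the main result. The equalities above hold for every $n\ge2$. They become the finite-sample formulas of Natoli et al. (2024) on substituting the definition of $\kappa$, which gives

$$W=\frac{n(1-\rho)+2\rho}{1+\rho},\qquad S=\frac{n^2(1-\rho)^2+n(1+4\rho-5\rho^2)+6\rho(1+\rho)}{12(n-1)(1-\rho^2)}.$$

Readers comparing numbers should note that the column headed $\lambda=1$ in their Table 6 appears to have been computed with $\lambda=0.5$. Their formulas are unaffected.

*5.4 Diminishing return*

Natoli et al. (2024) also note that the derivative of each variance with respect to $n$ tends to zero, and they illustrate the speed numerically. Jones et al. (2008) obtained an error of order $n^{-2}$ in the one-parameter case. Formula (5) gives one explicit bound for all the quantities in Table 1.

**Table 1.** Exact and limiting values in the three models.

| Model | Quantity | Exact value $V_n$ | Limit $V$ |
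|---|---|---|---|
| Intercept only | $Var(\hat\beta_0)$ | $1/W$ | $\frac{2}{\lambda+2}$ |
| Slope only | $Var(\hat\beta_1)$ | $1/(S+W/4)$ | $\frac{6\lambda}{\lambda^2+3\lambda+3}$ |
| Intercept and slope | $Var(\hat\beta_0)$ | $1/W+1/(4S)$ | $\frac{8(\lambda^2+3\lambda+3)}{(\lambda+2)(\lambda^2+6\lambda+12)}$ |
| Intercept and slope | $Var(\hat\beta_1)$ | $1/S$ | $\frac{24\lambda}{\lambda^2+6\lambda+12}$ |
| Intercept and slope | $Cov(\hat\beta_0,\hat\beta_1)$ | $-1/(2S)$ | $-\frac{12\lambda}{\lambda^2+6\lambda+12}$ |

**Theorem 5:** For each row of Table 1 and every $n\ge2$,

$$1\le\frac{V_n}{V}\le1+\frac{\lambda^2}{12(n-1)^2}.$$

If $n$ is treated as a real variable in the exact formulas, then $dV_n/dn=O(n^{-3})$ for fixed $\lambda$.

**Proof:** The last row is a constant multiple of the one before it, so it suffices to treat the variances.

For the lower bound, the grid with $km$ intervals contains the grid with $m$ intervals for every positive integer $k$. By the Gauss-Markov theorem, the generalized least squares estimator has the least variance among linear unbiased estimators. Hence $V_{km+1}\le V_n$, and we let $k\to\infty$.

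For the upper bound, put $u=\lambda/(2m)$, $\tau=\tanh u$ and $r=\tau/u<1$, so that $\kappa=m\tau=r\lambda/2$. Then $W=1+r\lambda/2\ge rW_\infty$. Since $u=\operatorname{artanh}\tau\ge\tau+\tau^3/3+\tau^5/5$,

$$u(3-\tau^2)\ge3\tau+\frac{\tau^5(4-3\tau^2)}{15}\ge3\tau .$$

Therefore

$$S=\frac14+\frac{3-\tau^2}{12m\tau}+\frac\kappa{12}\;\ge\;\frac14+\frac1{2\lambda}+\frac{r\lambda}{24}\;\ge\; rS_\infty .$$

Table 1 now gives $V_n/V\le1/r=u\coth u\le1+u^2/3$. The last inequality follows by comparing the power series of $u\cosh u$ and $(1+u^2/3)\sinh u$ term by term.

For the derivative, put $h=1/(n-1)$. The function $\kappa=\tanh(\lambda h/2)/h$ extends to an even, positive, analytic function of $h$ near $0$. By (5), so do $W$ and $S$. Thus $V_n=F(h^2)$ with $F$ analytic near $0$, and $dV_n/dn=-2h^3F'(h^2)=O(n^{-3})$. Q.E.D.

## 6. CONCLUSION

A line observed with OU errors on an even grid in $[0,1]$ is equivalent to the same line observed with independent errors on a weighted design. That design has weight $1$ at the origin and weight $\kappa$ spread evenly over a shifted copy of the interval. Its total weight $W$ and its spread $S$ determine every variance and covariance in the three models.

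This also shows why consistency fails under an IA domain. With independent errors of unit variance, each new observation adds one unit of weight. With OU errors, the $n-1$ transformed observations share a total weight below $\lambda/2$, and their positions remain bounded.

For a practitioner, Theorem 5 turns the diminishing return reported by Natoli et al. (2024) into a sample size rule. Once $n\ge1+\lambda/\sqrt{12\eta}$, every variance is within a factor $1+\eta$ of a limit that no even grid can improve on. For example, $n\ge1+3\lambda$ brings all of them within one percent.
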